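# The proximal point algorithm for ergodically sampled demimetric mappings in CAT(0) spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Aremu, Izuchukwu, Ugwunnadi and Mewomo proved strong convergence of a Halpern-type proximal point algorithm for finitely many convex functions and Δ-demiclosed demimetric mappings in a complete CAT(0) space. We extend their theorem to infinite measurable families with an almost sure common solution, where each step uses a finite sample drawn by a stationary ergodic process. We assume that the space is separable or the family countable, but need no mixing, local compactness or error bound. For a fixed anchor, the conditions $t_n\to0$ and $\sum t_n=\infty$ on the anchoring coefficients give mean square convergence to the nearest solution. Among nonincreasing coefficients of this kind, we determine when convergence is almost sure for all such problems. The exact condition is $t_n\log n\to0$ for nondegenerate independent sampling, and $\sup nt_n<\infty$ for sampling along an invertible ergodic transformation of a nonatomic standard probability space. For a stationary irreducible countable Markov chain and $t_n=n^{-\nu}$, $0<\nu<1$, it is finiteness of the moment of order $1/\nu$ of the return time. The anchor may also be sampled, which yields an $L^1$ ergodic theorem for inductive means.

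**Keywords:** demimetric mappings, proximal point algorithm, CAT(0) spaces, Halpern iteration, ergodic sampling

**MSC:** 47H09, 47J25, 37A30, 62L20

## 1 Introduction

Let $D$ be a nonempty closed convex subset of a complete CAT(0) space $(X,d)$, and let $T:D\to D$ have a nonempty fixed point set $F(T)$. The mapping $T$ is called

(i) *quasi-nonexpansive*, if $d(Tx,q)\le d(x,q)$ for all $x\in D$ and $q\in F(T)$;

(ii) *$k$-demimetric*, where $k<1$, if
$$d^2(Tx,q)\le d^2(x,q)+k\,d^2(x,Tx)\quad\text{for all }x\in D,\ q\in F(T).\tag{1.1}$$

Demimetric mappings are due to Takahashi [2]. Aremu *et al.* [1] defined them in CAT(0) spaces by an inequality equivalent to (1.1), written with the quasilinearization of Berg and Nikolaev [3]. They need not be continuous.

For a proper convex lower semicontinuous function $h:X\to(-\infty,\infty]$ and $r>0$, the resolvent is
$$J_{rh}x=\operatorname*{argmin}_{y\in X}\Big[h(y)+\frac1{2r}d^2(y,x)\Big].$$
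Iterating resolvents gives the proximal point algorithm, whose Δ-convergence in this setting was proved by Bačák [4]. To obtain strong convergence, Aremu *et al.* added an anchoring step in the manner of Halpern [5].

**Theorem 1.1** ([1, Theorem 3.6]). *For $i=1,\dots,N$, let $h_i$ be proper, convex and lower semicontinuous, and let $T_i:D\to D$ be $k_i$-demimetric with $k_i\le\lambda$, where $\lambda\in(0,1)$. Suppose that the mappings $U_ix=\lambda x\oplus(1-\lambda)T_ix$ are Δ-demiclosed and that $\Gamma=\bigcap_i(\operatorname{argmin}h_i\cap F(T_i))\ne\emptyset$. For $x_1,u\in X$, define*
$$\begin{cases}
v_n=(1-t_n)x_n\oplus t_nu,\\
y_n=J_{r_nh_1}\circ\cdots\circ J_{r_nh_N}v_n,\\
z_n=P_D\big(\beta_nv_n\oplus(1-\beta_n)y_n\big),\\
w_n=\gamma_n^{(0)}z_n\oplus\gamma_n^{(1)}U_1z_n\oplus\cdots\oplus\gamma_n^{(N)}U_Nz_n,\\
x_{n+1}=\alpha_nv_n\oplus(1-\alpha_n)w_n.
\end{cases}\tag{1.2}$$
*Assume that $\alpha_n,\beta_n,\gamma_n^{(i)}\in[a,b]\subset(0,1)$, $\sum_i\gamma_n^{(i)}=1$, $r_n\ge r>0$, and*
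$$t_n\in[0,1],\qquad t_n\to0,\qquad\sum_nt_n=\infty.\tag{1.3}$$
*Then $\{x_n\}$ converges strongly to a point of $\Gamma$.*

In the third line of (1.2) we have merged the repeated copies of $y_n$ that appear in [1].

Later work treats generalized demimetric mappings, monotone operators and equilibrium problems, still for finite families [6–8]. Komiya and Takahashi [9] treat countable families in Hilbert spaces. Khatibzadeh and Mohebbi [10] treat sequences of strongly quasi-nonexpansive mappings in CAT(0) spaces. They need a joint demiclosedness condition, which in general fails when each step tests only one of several constraints.

Points satisfying almost all of a measurable family of constraints were studied by Butnariu and Flåm [11]. For iterations that sample such constraints independently, see Hermer, Luke and Sturm [12] and Combettes and Madariaga [13]. There, strong convergence needs compactness or regularity assumptions. Wang and Bertsekas [14] sample both an operator and the constraints in $\mathbb R^m$, under a regularity condition. In separable complete CAT(0) spaces, Pischke [15] recently proved almost sure weak convergence of the stochastic proximal point method for minimizing an expectation.

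In this paper we run (1.2) with data that change at every step according to a stationary ergodic process. Under the measurability and consistency assumptions of Definition 3.1, we improve Theorem 1.1 as follows.

1. The family may be infinite, and uncountable if $X$ is separable. One mapping and one resolvent per step suffice. The demimetric constants and the lower bounds on the parameters need not be uniform over the family.
2. For a fixed anchor, (1.3) alone gives mean square convergence to $P_\Gamma u$ (Theorem 3.8). A one-point sample space recovers Theorem 1.1.
3. Almost sure convergence needs more than (1.3). We find necessary and sufficient conditions for independent sampling and for ergodic transformations when $\{t_n\}$ is nonincreasing, and for Markov chains when $t_n=n^{-\nu}$ (Theorem 3.9).
4. For nonincreasing $\{t_n\}$, the anchor may be sampled from a bounded distribution, or from an integrable one if $\sup nt_n<\infty$. The limit is then a barycenter constrained to $\Gamma$.

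We know of no earlier results of this kind for general ergodic sampling of demimetric mappings, even in Hilbert spaces. Without constraints, item 4 becomes an ergodic theorem for inductive means. It extends Sturm's strong law for bounded independent samples [16] and the theorem of Antezana, Ghiglioni and Stojanoff [17] for translations of compact abelian groups. The ergodic theorems of Austin [18] and Navas [19] concern barycenters of empirical measures instead.

Our proof compares $d^2(x_n,p)$, where $p$ is the limit, with a scalar weighted average of a function of finitely many consecutive samples. Reduction to averaged noise is a classical idea in stochastic approximation [20], where the condition $t_n=o(1/\log n)$ is also familiar [21]. The three thresholds have scalar precursors in work on moving averages by Erdős and Rényi [22], Chow [23], and Bellow, Jones and Rosenblatt [24]. The new step is the comparison itself (Lemmas 3.6 and 3.7). It must handle discontinuous mappings applied with nonvanishing steps, without martingales or compactness.

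## 2 Preliminaries

Throughout, $X$ is a complete CAT(0) space. The point $(1-t)x\oplus ty$ lies on the geodesic $[x,y]$ at distance $t\,d(x,y)$ from $x$, and $P_D$ is the metric projection onto $D$. A bounded sequence *Δ-converges* to $x$ if $x$ is the asymptotic center of each of its subsequences. A mapping $T:D\to D$ is *Δ-demiclosed* if $Tx=x$ whenever a sequence $\{x_n\}\subset D$ Δ-converges to $x$ and $d(x_n,Tx_n)\to0$.

**Lemma 2.1** ([3, 25]). *For $x,y,z,w\in X$ and $t\in[0,1]$,*
$$d((1-t)x\oplus ty,z)\le(1-t)d(x,z)+t\,d(y,z),$$
$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+t\,d^2(y,z)-t(1-t)d^2(x,y),\tag{2.1}$$
$$|d^2(x,w)+d^2(y,z)-d^2(x,z)-d^2(y,w)|\le2d(x,y)d(z,w).\tag{2.2}$$

**Lemma 2.2** ([16, 25, 26]).

(i) *Every bounded sequence has a Δ-convergent subsequence.*

(ii) *Closed convex sets contain the Δ-limits of their sequences. Continuous convex functions are lower semicontinuous along Δ-convergent sequences.*

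(iii) *Nonexpansive mappings are Δ-demiclosed. Quasi-nonexpansive mappings have closed convex fixed point sets.*

(iv) *A continuous strongly convex function has a unique minimizer on each nonempty closed convex set.*

**Lemma 2.3** ([25]). *The resolvent $J_{rh}$ is nonexpansive, $F(J_{rh})=\operatorname{argmin}h$, and $d(x,J_{rh}x)$ is nondecreasing in $r$. If $Q=J_{rh}$ or $Q=P_D$, and $q\in F(Q)$, then*
$$d^2(Qx,q)\le d^2(x,q)-d^2(x,Qx).$$

**Lemma 2.4** ([1, Lemma 3.5]). *If $T:D\to D$ is $k$-demimetric, $\lambda\in(0,1)$ and $k\le\lambda$, then $Ux=\lambda x\oplus(1-\lambda)Tx$ is quasi-nonexpansive and $F(U)=F(T)$.*

This follows directly from (1.1), (2.1) and $d(x,Ux)=(1-\lambda)d(x,Tx)$.

A convex combination of $N+1$ points is formed by $N$ successive merges, in any order. A merge replaces points $z',z''$ of weights $\gamma',\gamma''$ by the point $\frac{\gamma'}{\gamma'+\gamma''}z'\oplus\frac{\gamma''}{\gamma'+\gamma''}z''$ of weight $\gamma'+\gamma''$.

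**Lemma 2.5.** *Let $w=\gamma_0z_0\oplus\cdots\oplus\gamma_Nz_N$, where $\gamma_i\ge a>0$ and $\sum\gamma_i=1$. Put $m=\max_id(z_0,z_i)$. Then $d(w,z_0)\le m$ and*
$$d^2(w,q)\le\sum_{i=0}^N\gamma_id^2(z_i,q)-\frac{a^2}{N}m^2\quad\text{for all }q\in X.$$

*Proof.* The first claim holds because balls are convex. By (2.1), a merge along a segment of length $\ell$ lowers the weighted sum of squared distances to $q$ by at least $\frac{\gamma'\gamma''}{\gamma'+\gamma''}\ell^2\ge a^2\ell^2$. The $N$ segments have a connected union containing every $z_i$. Their lengths therefore satisfy $m^2\le(\sum\ell_j)^2\le N\sum\ell_j^2$. □

Let $\{t_n\}$ satisfy (1.3). For a real sequence $b=\{b_j\}$, put
$$\omega_{j,n}=\prod_{i=j+1}^n(1-t_i),\qquad A_n[b]=\sum_{j=1}^n\omega_{j,n}t_jb_j.$$
Then $\omega_{j,n}\in[0,1]$ is nondecreasing in $j$ and tends to $0$ as $n\to\infty$. Also $A_n[1]=1-\omega_{0,n}$. Splitting off finitely many terms gives
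$$\sum_j|b_j|<\infty\ \Longrightarrow\ \sum_{j\le n}\omega_{j,n}b_j\to0,\tag{2.3}$$
$$\sup_nA_n[|b|]<\infty,\ \ \varepsilon_j\to0\ \Longrightarrow\ A_n[\varepsilon b]\to0.\tag{2.4}$$

From now on, $\{\xi_n\}_{n\ge1}$ is a stationary ergodic process with values in a measurable space $S$ and marginal law $\mu$. By the *Markov case* we mean that $S$ is countable and $\{\xi_n\}$ is a stationary irreducible Markov chain. In that case $\tau$ denotes the return time to a fixed state $s_0$ for the chain started at $s_0$, so $\mathbb E\tau<\infty$.

The next lemma is a variant of classical results on moving averages [22–24]. We prove the form that we need.

**Lemma 2.6.** *Let $\{t_n\}$ satisfy (1.3), let $g:S^K\to[0,\infty)$ be measurable, and suppose that $g_n=g(\xi_n,\dots,\xi_{n+K-1})$ is integrable. In each of the following cases there is a constant $C_0$, independent of $K$ and $g$, such that $\limsup_nA_n[g]\le C_0\,\mathbb Eg_1$ almost surely:*

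(i) *$\{t_n\}$ is nonincreasing and $\sup_nnt_n<\infty$;*

(ii) *$g$ is bounded, the $\xi_n$ are independent, and $t_n\log n\to0$;*

(iii) *$g$ is bounded, we are in the Markov case, $t_n=n^{-\nu}$ with $0<\nu<1$, and $\mathbb E\tau^{1/\nu}<\infty$.*

*Proof.* (i) Let $C=\sup nt_n$. For a sequence $b$ with partial sums $B_n$, where $B_0=0$, induction gives
$$A_n[b]=t_{n+1}B_n+\sum_{j=1}^n\omega_{j,n}\big[(t_j-t_{j+1})B_j-t_j^2B_{j-1}\big].$$
We have $\sum_j\omega_{j,n}jt_j^2\le C$. Taking $b\equiv1$ then shows that $\sum_j\omega_{j,n}j(t_j-t_{j+1})\le1+C$. Hence $B_n=o(n)$ implies $A_n[b]\to0$. By Birkhoff's theorem this applies to $b_n=g_n-\mathbb Eg_1$, so $C_0=1$ works.

For the other cases we make two observations. First, if $W$ is a finite sum of independent variables with values in $[0,B]$, then
$$\mathbb P(W\ge2\mathbb EW+\varepsilon)\le e^{-\varepsilon/B}.\tag{2.5}$$
Indeed, $e^y\le1+2y$ on $[0,1]$, so $\mathbb Ee^{W/B}\le e^{2\mathbb EW/B}$.

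Second, partition $\mathbb N$ into consecutive intervals $I_1,I_2,\dots$, each as short as possible subject to $\sum_{j\in I_m}t_j\ge1$. These sums are at most $2$. Put $Y_m=\sum_{j\in I_m}t_jg_j$. For $n\in I_m$ we have $A_n[g]\le Y_m+\sum_{k=1}^{m-1}e^{-(k-1)}Y_{m-k}$, and hence
$$\limsup_nA_n[g]\le3\limsup_mY_m.\tag{2.6}$$

(ii) Let $\bar t_m=\max_{j\in I_m}t_j$. Since $j\ge m$ on $I_m$, we have $\bar t_m\log m\to0$. Split $Y_m$ according to the residue of $j$ modulo $K$. Each part is a sum of independent variables bounded by $\bar t_m\sup g$, so the probabilities in (2.5) are summable in $m$ for every $\varepsilon>0$. The Borel–Cantelli lemma gives $\limsup Y_m\le4\mathbb Eg_1$. Now use (2.6).

(iii) Let $\sigma_1<\sigma_2<\cdots$ be the times of the visits to $s_0$, and put $Z_i=\sum_{\sigma_i\le j<\sigma_{i+1}}g_j$. The excursions from $s_0$ are independent and identically distributed, and $Z_i$ depends only on excursions $i,\dots,i+K-1$. Thus the $Z_i$ are identically distributed, and independent within each residue class modulo $K$. Since $g$ is bounded, $\mathbb EZ_1^{1/\nu}<\infty$, so $Z_i=o(i^\nu)$ almost surely. The strong law and Birkhoff's theorem give $\sigma_i/i\to\mathbb E\tau$ and $\mathbb EZ_1=\mathbb E\tau\,\mathbb Eg_1$.

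We claim that, for each $b>0$, almost surely
$$\limsup_i\ i^{-\nu}\sum_{i\le l\le i+bi^\nu}Z_l\le2b\,\mathbb EZ_1.\tag{2.7}$$
Choose $\chi\in(\nu^2,\nu)$, and call a term of this sum large if it exceeds $i^\chi$. A given term is large with probability $O(i^{-\chi/\nu})$. A given residue class therefore contains at least $k$ large terms with probability $O(i^{k(\nu-\chi/\nu)})$, which is summable for a sufficiently large fixed $k$. So the large terms almost surely contribute $o(i^\nu)$. To the remaining terms $Z_l\mathbf 1_{\{Z_l\le i^\chi\}}$ of each class apply (2.5), with $B=i^\chi$ and with $\varepsilon i^\nu$ in place of $\varepsilon$. The resulting probabilities are summable, and (2.7) follows.

If $I_m$ starts at a large $n$, then $I_m\subset[n,n+2n^\nu]$. Choose $i$ with $\sigma_i\le n<\sigma_{i+1}$. Then $i\le n$ and $n/i\to\mathbb E\tau$. For large $n$, the interval $I_m$ thus meets only excursions with index in $[i,i+3(\mathbb E\tau)i^\nu]$. By (2.7), $\limsup Y_m\le6(\mathbb E\tau)^2\mathbb Eg_1$. Now use (2.6). □

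**Lemma 2.7** (Rokhlin, see [27]). *Let $\theta$ be an invertible ergodic measure-preserving transformation of a nonatomic standard probability space. For all $n\ge1$ and $\varepsilon>0$ there is a measurable set $B$ such that $B,\theta B,\dots,\theta^{n-1}B$ are disjoint and their union has measure greater than $1-\varepsilon$.*

## 3 Main results

We begin with the class of problems. The integer $N\ge1$ is now the size of one sample, and $N=1$ is allowed.

**Definition 3.1.** Suppose that for each $s\in S$ we are given

- a nonempty closed convex set $D^s\subset X$ and an anchor $u(s)\in X$;
- numbers $\lambda(s)\in(0,1)$, $a(s)\in(0,\frac1{N+1}]$ and $r(s)>0$;
- proper convex lower semicontinuous functions $h_1^s,\dots,h_N^s$ on $X$;
- Δ-demiclosed demimetric mappings $T_1^s,\dots,T_N^s:D^s\to D^s$ with constants at most $\lambda(s)$.

Put $U_i^sz=\lambda(s)z\oplus(1-\lambda(s))T_i^sz$, and define
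$$\Gamma(s)=\bigcap_{i=1}^N\big(\operatorname{argmin}h_i^s\cap F(T_i^s)\big),\qquad\Gamma=\{x:x\in\Gamma(s)\text{ for }\mu\text{-almost every }s\},$$
$$\rho(s,x)=\inf_{z\in D^s}\Big[d(x,z)+\max_id(z,U_i^sz)+\max_id(z,J_{r(s)h_i^s}z)\Big].$$
These data form an *admissible problem* if

(H1) $X$ is separable, or $S$ is countable with all subsets measurable;

(H2) $a$, $u$ and each $\rho(\cdot,x)$ are measurable, and $\int d(u(s),o)\,d\mu(s)<\infty$ for some $o\in X$;

(H3) $\Gamma\ne\emptyset$.

**Remark 3.2.** The mapping $U_i^s$ is Δ-demiclosed exactly when $T_i^s$ is. For countable $S$, measurability is automatic. We assume neither $\sup_s\lambda(s)<1$ nor positive lower bounds for $a(\cdot)$ and $r(\cdot)$.

**Example 3.3.** Let $X=D^s=\mathbb R^2$, $N=1$ and $h_1^s=0$, and let $\mu$ be uniform on the unit circle $S$. Let $T_1^s$ be the projection onto $\{x:x\cdot s\le1\}$, and let $u,\lambda,a,r$ be constant. This problem is admissible, and $\Gamma$ is the closed unit disc. No finite subfamily has the same solution set.

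Given a deterministic $x_1\in X$, we perform step $n$ of (1.2) with the data indexed by $\xi_n$:
$$\begin{cases}
v_n=(1-t_n)x_n\oplus t_nu(\xi_n),\\
y_n=J_{r_nh_1^{\xi_n}}\circ\cdots\circ J_{r_nh_N^{\xi_n}}v_n,\\
z_n=P_{D^{\xi_n}}\big(\beta_nv_n\oplus(1-\beta_n)y_n\big),\\
w_n=\gamma_n^{(0)}z_n\oplus\gamma_n^{(1)}U_1^{\xi_n}z_n\oplus\cdots\oplus\gamma_n^{(N)}U_N^{\xi_n}z_n,\\
x_{n+1}=\alpha_nv_n\oplus(1-\alpha_n)w_n.
\end{cases}\tag{3.1}$$
The conditions on the parameters are:

(A1) $\alpha_n,\beta_n\in[0,1-a(\xi_n)]$, $\gamma_n^{(i)}\ge a(\xi_n)$, $\sum_{i=0}^N\gamma_n^{(i)}=1$ and $r_n\ge r(\xi_n)$;

(A2) $\{t_n\}$ is deterministic and satisfies (1.3);

(A3) $u(\cdot)$ is constant, or $\{t_n\}$ is nonincreasing.

The parameters in (A1) may be chosen by any rule for which the iterates are random variables. Up to the end of the proof of Theorem 3.8, we fix an admissible problem and assume (A1)–(A3).

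**Proposition 3.4.**

(i) *The function $\rho(s,\cdot)$ is $1$-Lipschitz and its zero set is $\Gamma(s)$. If $\{q_n\}$ Δ-converges to $q$ and $\rho(s,q_n)\to0$, then $q\in\Gamma(s)$.*

(ii) *The set $\Gamma$ is closed and convex, and there is a unique point*
$$p=\operatorname*{argmin}_{x\in\Gamma}\int\big[d^2(x,u(s))-d^2(o,u(s))\big]\,d\mu(s).\tag{3.2}$$
*If $u$ is constant, then $p=P_\Gamma u$.*

(iii) *Almost surely, $p\in\bigcap_n\Gamma(\xi_n)\subset\Gamma$.*

*Proof.* (i) The function $\rho(s,\cdot)$ is an infimum of $1$-Lipschitz functions, and it vanishes on $\Gamma(s)$. If $\rho(s,q_n)\to0$, choose $q_n'\in D^s$ such that $d(q_n,q_n')$, $d(q_n',U_i^sq_n')$ and $d(q_n',J_{r(s)h_i^s}q_n')$ tend to $0$ for all $i$. Then $\{q_n'\}$ also Δ-converges to $q$. Demiclosedness and Lemmas 2.2–2.4 give $q\in\Gamma(s)$. Constant sequences show that $\rho(s,\cdot)$ has no other zeros.

(ii) Each $\Gamma(s)$ is closed and convex. So is $\Gamma$, since a countable union of null sets is null. The integral in (3.2) is finite and continuous in $x$ by (H2), and strongly convex by (2.1). Apply Lemma 2.2(iv).

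(iii) Since $p\in\Gamma$, almost surely $p\in\Gamma(\xi_n)$ for all $n$. By ergodicity, the process almost surely visits any given set of positive measure. For countable $S$ this proves the inclusion.

Otherwise, let $Q$ be a countable dense subset of $X$. Almost surely the process visits every set of positive measure of the form $\{s:\rho(s,q)>\kappa\}$, with $q\in Q$ and $\kappa>0$ rational. Fix such a path and let $x\notin\Gamma$. Choose a rational $\kappa>0$ with $\mu\{\rho(\cdot,x)>2\kappa\}>0$, and $q\in Q$ with $d(q,x)<\kappa$. Then $\rho(\xi_n,q)>\kappa$ for some $n$, so $\rho(\xi_n,x)>0$ and $x\notin\Gamma(\xi_n)$. □

We discard the null set on which (iii) fails, and write
$$c(s)=\frac{a(s)^3}{100N},\qquad R(s)=d(u(s),p),\qquad R_n=R(\xi_n),$$
$$\Lambda_n=d^2(v_n,p)-d^2(x_{n+1},p).$$

**Lemma 3.5.** *For every $n$,*
$$\Lambda_n\ge c(\xi_n)\max\{d(v_n,x_{n+1}),\rho(\xi_n,v_n)\}^2.\tag{3.3}$$
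*Moreover,*
$$d(x_{n+1},p)\le d(v_n,p)\le d(x_1,p)+A_n[R].\tag{3.4}$$

*Proof.* We omit the superscript $\xi_n$ and write $a=a(\xi_n)$. Put $q_{N+1}=v_n$ and $q_i=J_{r_nh_i}q_{i+1}$, so that $q_1=y_n$. Let
$$\ell=\sum_{i=1}^Nd(q_i,q_{i+1}),\qquad b=\beta_nv_n\oplus(1-\beta_n)y_n,\qquad m=\max_id(z_n,U_iz_n).$$
Lemmas 2.1 and 2.3–2.5 give, in turn,
$$\begin{aligned}
d^2(y_n,p)&\le d^2(v_n,p)-\ell^2/N,\\
d^2(z_n,p)&\le d^2(v_n,p)-a\ell^2/N-d^2(b,z_n),\\
d^2(w_n,p)&\le d^2(z_n,p)-a^2m^2/N.
\end{aligned}$$
Since $1-\alpha_n\ge a$, it follows that
$$\Lambda_n\ge\frac{a^3}{N}\big(\ell^2+d^2(b,z_n)+m^2\big).$$
Thus $\ell$, $d(b,z_n)$ and $m$ are at most $\varepsilon=(N\Lambda_n/a^3)^{1/2}$. Consequently $d(v_n,z_n)\le2\varepsilon$, $d(v_n,x_{n+1})\le3\varepsilon$ and $d(z_n,q_{i+1})\le3\varepsilon$.

Let $J=J_{r(\xi_n)h_i}$. Lemma 2.3 gives $d(q_{i+1},Jq_{i+1})\le d(q_{i+1},q_i)\le\varepsilon$, and then $d(z_n,Jz_n)\le7\varepsilon$. Taking $z=z_n$ in the definition of $\rho$ yields $\rho(\xi_n,v_n)\le10\varepsilon$. This proves (3.3).

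Finally, $d(v_n,p)\le(1-t_n)d(x_n,p)+t_nR_n$, so (3.4) follows by induction. □

Put
$$f(x,w)=d^2(x,w)-d^2(p,w),\qquad\varphi(x)=\int f(x,u(s))\,d\mu(s).$$
Then $\varphi\ge0$ on $\Gamma$. For $x,x'$ within distance $M$ of $p$, the triangle inequality and (2.2) give
$$|f(x,w)-f(x',w)|\le2(M+d(w,p))\,d(x,x'),\qquad|f(x,w)|\le2M(M+d(w,p)),\tag{3.5}$$
$$|f(x,w)-f(x,w')|\le2M\,d(w,w').\tag{3.6}$$

The next lemma shows that, with high probability, a finite window of samples reproduces the inequality $\varphi\ge0$ up to a small error. It does so at all nearly feasible points of a ball simultaneously. This uniformity is what makes independence unnecessary.

**Lemma 3.6.** *Let $M,\eta>0$. There are $K\ge1$, $\delta>0$ and a measurable set $G\subset S^K$ with the following properties.*

(i) *If $(s_1,\dots,s_K)\in G$, then $c(s_l)\ge\delta$ and $R(s_l)\le1/\delta$ for all $l$, and*
$$d(x,p)<M,\quad\max_l\rho(s_l,x)<\frac1K\quad\Longrightarrow\quad\frac1K\sum_{l=1}^Kf(x,u(s_l))\ge-\eta.\tag{3.7}$$

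(ii) *The function*
$$g(s_1,\dots,s_K)=\mathbf 1_{S^K\setminus G}(s_1,\dots,s_K)\cdot\frac1K\sum_{l=1}^K2M(M+R(s_l))$$
*satisfies $\mathbb Eg(\xi_1,\dots,\xi_K)\le\eta$.*

*Proof.* We first show that, almost surely,
$$\sup_{d(x,p)\le M}\Big|\frac1K\sum_{l=1}^Kf(x,u(\xi_l))-\varphi(x)\Big|\to0\quad\text{as }K\to\infty.\tag{3.8}$$
The function $u$ is integrable and has separable range. For $\varepsilon>0$ there is therefore a measurable $u'$ with finitely many values and $\int d(u,u')\,d\mu<\varepsilon$. The analogue of (3.8) for $u'$ follows from (3.5) and Birkhoff's theorem for the frequencies of those values. By (3.6) and Birkhoff's theorem for $d(u,u')$, the upper limit in (3.8) is at most $4M\varepsilon$. Let $\varepsilon\to0$ along a sequence.

Let $m_K(s_1,\dots,s_K)$ be the infimum of the average in (3.7) over all $x$ satisfying the two conditions on the left, with $\inf\emptyset=\infty$. This function is measurable. For countable $S$ that is automatic. For separable $X$, the conditions define an open set and the average is continuous in $x$, so the infimum may be restricted to a fixed countable dense set.

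We claim that $\liminf_Km_K(\xi_1,\dots,\xi_K)\ge0$ on every path satisfying (3.8). Otherwise, along a subsequence there are points $q_K$ with
$$d(q_K,p)<M,\qquad\max_{l\le K}\rho(\xi_l,q_K)<1/K,\qquad\limsup\varphi(q_K)<0.$$
A further subsequence Δ-converges to some $q$. Proposition 3.4 gives $q\in\bigcap_l\Gamma(\xi_l)\subset\Gamma$, whereas Lemma 2.2(ii) gives $\varphi(q)<0$. This contradicts $\varphi\ge0$ on $\Gamma$.

The $R_l$ are integrable and identically distributed. Hence there is $\eta'>0$ such that $\mathbb E[2M(M+R_l)\mathbf 1_B]\le\eta$ for all $l$ and all events $B$ with $\mathbb P(B)\le\eta'$. By the claim, we can choose $K$ with $\mathbb P(m_K(\xi_1,\dots,\xi_K)<-\eta)\le\eta'/2$. Put
$$G=\{m_K\ge-\eta\}\cap\{c(s_l)\ge\delta\text{ and }R(s_l)\le1/\delta\text{ for all }l\le K\}.$$
For small $\delta$ we have $\mathbb P((\xi_1,\dots,\xi_K)\notin G)\le\eta'$. Both properties follow. □

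**Lemma 3.7.** *Suppose that, almost surely, for every $l\ge0$,*
$$t_nR_{n+l}\to0\quad\text{and}\quad\sup_nA_n[\{R_{j+l}\}_j]<\infty.\tag{3.9}$$
*Given $M,\eta>0$, let $K$ and $g$ be as in Lemma 3.6, and put $g_n=g(\xi_n,\dots,\xi_{n+K-1})$. Then, almost surely on the event $\Omega_M=\{d(x_1,p)+\sup_nA_n[R]<M\}$,*
$$\limsup_{n\to\infty}\big(d^2(x_{n+1},p)-A_n[g]\big)\le2\eta.\tag{3.10}$$

*Proof.* Fix a path in $\Omega_M$ satisfying (3.9). By (3.4), all $x_n$ and $v_n$ are at distance less than $M$ from $p$, and $0\le\Lambda_n\le M^2$. Put $F_n=f(x_n,u(\xi_n))$, so that $|F_n|\le2M(M+R_n)$.

**Step 1: the basic recursion.** By (2.1),
$$d^2(x_{n+1},p)\le(1-t_n)d^2(x_n,p)-t_nF_n+t_n^2(F_n+R_n^2)-\Lambda_n.$$
By (2.4) and (3.9), $A_n[\{t_j(F_j+R_j^2)\}_j]\to0$. Iterating the recursion therefore gives
$$d^2(x_{n+1},p)\le-A_n[F]-\sum_{j=1}^n\omega_{j,n}\Lambda_j+o(1).\tag{3.11}$$

**Step 2: averaging over a window.** If $u$ is constant, put $\bar F_n=F_n$. Otherwise put $\bar F_n=\frac1K\sum_{l=0}^{K-1}F_{n+l}$. We show that
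$$A_n[\bar F]-A_n[F]\to0.\tag{3.12}$$
Only the second case needs proof, and there $\{t_n\}$ is nonincreasing by (A3). For any sequence $b$,
$$\begin{aligned}A_n[\{b_{j+1}\}_j]-A_n[b]={}&t_nb_{n+1}-\omega_{1,n}t_1b_1\\&+\sum_{j=2}^n\omega_{j,n}(t_{j-1}-t_j)b_j-\sum_{j=2}^n\omega_{j,n}t_jt_{j-1}b_j.\end{aligned}$$
Take $b_j=F_{j+l}$. The first term tends to $0$ by (3.9), the second because $\omega_{1,n}\to0$, and the fourth by (2.4) and (3.9). The series $\sum_j(t_{j-1}-t_j)(M+R_{j+l})$ has finite expectation, so outside a null set it converges for all $l$. The third term then tends to $0$ by (2.3). Applying this for $l=0,\dots,K-2$ proves (3.12).

**Step 3: the estimate on one window.** Put $\bar\Lambda_n=\Lambda_n+\dots+\Lambda_{n+K-1}$. Choose $\kappa>0$ small and $n_0$ large, so that
$$\zeta=K\Big[(M+1/\delta)\sup_{j\ge n_0}t_j+\sqrt{\kappa/\delta}\Big]$$
satisfies $2\zeta<1/K$ and $2(M+1/\delta)\zeta\le\eta$. With $C=2M(M+1/\delta)/\kappa$, we claim that
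$$-\bar F_n\le2\eta+g_n+C\bar\Lambda_n\quad\text{for all }n\ge n_0.\tag{3.13}$$

If the window $(\xi_n,\dots,\xi_{n+K-1})$ is not in $G$, then $-\bar F_n\le g_n$. If it is in $G$ and $\bar\Lambda_n>\kappa$, then $-\bar F_n\le2M(M+1/\delta)\le C\bar\Lambda_n$.

Suppose finally that the window is in $G$ and $\bar\Lambda_n\le\kappa$. For $n\le j<n+K$ we have $d(x_j,v_j)\le t_j(M+1/\delta)$. By (3.3), both $d(v_j,x_{j+1})$ and $\rho(\xi_j,v_j)$ are at most $\sqrt{\kappa/\delta}$. All these points $x_j,v_j$ are thus within $\zeta$ of $x_n$, and $\rho(\xi_j,x_n)\le2\zeta<1/K$. By (3.7),
$$\frac1K\sum_{j=n}^{n+K-1}f(x_n,u(\xi_j))\ge-\eta.$$
If $u$ is constant, the left side equals $\bar F_n$. Otherwise it differs from $\bar F_n$ by at most $\eta$, by (3.5). This proves (3.13).

**Step 4: absorbing the last term.** For $i\le n$, the coefficient of $\Lambda_i$ in $CA_n[\bar\Lambda]$ is
$$C\sum_{\max(1,i-K+1)\le j\le i}\omega_{j,n}t_j\le CK\,\omega_{i,n}\sup_{j>i-K}t_j.$$
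This is at most $\omega_{i,n}$ once $i$ exceeds an index independent of $n$. The finitely many earlier terms tend to $0$ as $n\to\infty$. The terms with $i>n$ contribute at most $CK^2M^2\sup_{j>n-K}t_j$, which also tends to $0$. Hence
$$CA_n[\bar\Lambda]\le\sum_{i=1}^n\omega_{i,n}\Lambda_i+o(1).$$
Together with (3.11)–(3.13), this gives (3.10). □

**Theorem 3.8.** *Consider an admissible problem in a complete CAT(0) space, and let $\{\xi_n\}$ be stationary and ergodic with marginal law $\mu$. Let $\{x_n\}$ be generated by (3.1) under (A1)–(A3), and let $p\in\Gamma$ be given by (3.2).*

(a) *If $u(\cdot)$ is bounded, then $\mathbb E\,d^2(x_n,p)\to0$.*

*Moreover, $d(x_n,p)\to0$ almost surely in each of the following cases:*

(b) *$\{t_n\}$ is nonincreasing and $\sup_nnt_n<\infty$;*

(c) *$u(\cdot)$ is bounded, the $\xi_n$ are independent, and $t_n\log n\to0$;*

(d) *$u(\cdot)$ is bounded, we are in the Markov case, $t_n=n^{-\nu}$ with $0<\nu<1$, and $\mathbb E\tau^{1/\nu}<\infty$.*

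*Proof.* If $u$ is bounded, then (3.9) is immediate, and the functions $g$ of Lemma 3.6 are bounded. In case (b), Birkhoff's theorem gives $R_n/n\to0$ almost surely, and (3.9) follows from this and Lemma 2.6(i). So Lemma 3.7 applies in all four cases.

For (a), take $M>d(x_1,p)+\sup_sR(s)$, so that $\Omega_M$ has probability one. The expression in (3.10) is at most $M^2$, and $\mathbb EA_n[g]\le\mathbb Eg_1\le\eta$ by stationarity. The reverse Fatou lemma gives
$$\limsup_n\mathbb E\,d^2(x_{n+1},p)\le3\eta.$$
Since $\eta>0$ is arbitrary, (a) follows.

In cases (b), (c) and (d), the corresponding part of Lemma 2.6 gives $\limsup_nA_n[g]\le C_0\eta$ almost surely, with $C_0$ independent of $M$ and $\eta$. By (3.10),
$$\limsup_nd^2(x_n,p)\le(2+C_0)\eta\quad\text{almost surely on }\Omega_M.$$
Let $\eta\to0$ along a sequence, and then let $M\to\infty$ through the integers. By (3.9), the union of the events $\Omega_M$ has probability one. □

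We now show that the conditions in (b)–(d) are exact. Call $\{t_n\}$ *universal* for the process $\{\xi_n\}$ if (3.1) converges almost surely for every admissible problem with bounded anchor, every $x_1$, and all parameters satisfying (A1).

**Theorem 3.9.** *Let $\{t_n\}$ be nonincreasing and satisfy (1.3).*

(i) *Suppose that the $\xi_n$ are independent and that some set has $\mu$-measure strictly between $0$ and $1$. Then $\{t_n\}$ is universal if and only if $t_n\log n\to0$.*

(ii) *In the Markov case, $t_n=n^{-\nu}$ with $0<\nu<1$ is universal if and only if $\mathbb E\tau^{1/\nu}<\infty$.*

(iii) *Suppose that $(S,\mu)$ is a nonatomic standard probability space and $\xi_n=\theta^{n-1}\xi_1$, where $\theta$ is invertible, measure-preserving and ergodic. Then $\{t_n\}$ is universal if and only if $\sup_nnt_n<\infty$.*

*Whenever the stated condition fails, $\{x_n\}$ diverges almost surely for a problem on $\mathbb R$ with a fixed anchor, constant weights, and metric projections as mappings.*

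*Proof.* Sufficiency is contained in Theorem 3.8. For necessity, let $S_0\subset S$ have positive measure. Take $X=D^s=\mathbb R$, $N=1$, $h_1^s=0$, $u=1$, $x_1=0$ and $r_n=r=1$. Let $\lambda$, $a$ and all weights equal $1/2$. Let $T_1^s$ be the zero mapping for $s\in S_0$ and the identity otherwise. Then $\Gamma=\{0\}$, and (3.1) becomes
$$x_{n+1}=\Big(1-\tfrac18\mathbf 1_{S_0}(\xi_n)\Big)\big((1-t_n)x_n+t_n\big).\tag{3.14}$$
We have $x_n\in[0,1]$. By Theorem 3.8(a) and Fatou's lemma, $\liminf x_n=0$ almost surely.

Call a finite interval $I\subset\mathbb N$ a *gap* if $\xi_j\notin S_0$ for all $j\in I$, and call $\sum_{j\in I}t_j$ its *mass*. The iterate following a gap of mass at least $\varepsilon$ is at least $1-e^{-\varepsilon}$. It therefore suffices to find $S_0$ and $\varepsilon>0$ such that, almost surely, gaps of mass at least $\varepsilon$ end arbitrarily late.

(i) Suppose that $t_n\ge\kappa/\log n$ for some $\kappa>0$ and infinitely many $n$. Choose $S_0$ with $q=1-\mu(S_0)\in(0,1)$. Put $b=1/(2\log(1/q))$ and $\ell_n=\lfloor b\log n\rfloor$. An interval of length $\ell_n$ is a gap with probability $q^{\ell_n}\ge n^{-1/2}$. For large $n$, the probability that $[1,n]$ contains no such gap is thus at most
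$$\exp\big(-n^{-1/2}\lfloor n/\ell_n\rfloor\big),$$
which is summable. Almost surely, then, $[1,n]$ contains a gap of length $\ell_n$ for all large $n$. Its mass is at least $\ell_nt_n$, which exceeds $b\kappa/2$ infinitely often. Since $\ell_n\to\infty$, these gaps end arbitrarily late.

(ii) Suppose that $\mathbb E\tau^{1/\nu}=\infty$. Take $S_0=\{s_0\}$, with visit times $\sigma_1<\sigma_2<\cdots$. By the second Borel–Cantelli lemma, almost surely $\sigma_{i+1}-\sigma_i>i^\nu+1$ infinitely often. The corresponding gaps have mass at least $(i/\sigma_{i+1})^\nu$, which tends to $(\mathbb E\tau)^{-\nu}>0$.

(iii) Suppose that $\sup nt_n=\infty$. Choose $n_m\to\infty$ with $n_mt_{n_m}\ge2^{m+2}$, and put $\ell_m=\lceil1/t_{n_m}\rceil$. Then $\ell_m\to\infty$ and $\ell_m/n_m\le2^{-m-1}$.

By Lemma 2.7 there is a tower of height $n_m$ and measure greater than $1-2^{-m}$. Let $B_m$ be the union of its top $\ell_m$ levels. Then $\mu(B_m)\le2^{-m-1}$, so $S_0=S\setminus\bigcup_{m\ge1}B_m$ has measure at least $1/2$.

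By the Borel–Cantelli lemma, almost surely $\xi_1$ lies in the $m$th tower but outside $B_m$ for all large $m$. The orbit then passes through all $\ell_m$ top levels by time $n_m$. This produces a gap of length $\ell_m$ and mass at least $\ell_mt_{n_m}\ge1$. □

A finite sample space gives a deterministic statement, which contains Theorem 1.1 and identifies its limit.

**Corollary 3.10.** *Let $m$ sets of data as in Theorem 1.1 be given in an arbitrary complete CAT(0) space, and suppose that their solution sets have a nonempty intersection $\Gamma$. Run (1.2) with a fixed anchor $u$, using the $m$ sets of data in cyclic order. Assume (1.3), $r_n\ge r>0$, $\alpha_n,\beta_n\in[0,1-a]$, $\gamma_n^{(i)}\ge a>0$ and $\sum_i\gamma_n^{(i)}=1$. Then $x_n\to P_\Gamma u$.*

*Proof.* Let $S=\mathbb Z/m\mathbb Z$, let $\xi_1$ be uniform, and put $\xi_{n+1}=\xi_n+1$. The given sequence is the realization of (3.1) on an event of probability $1/m$. Apply Theorem 3.8(a). □

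Theorem 1.1 is the case $m=1$, with $\min\{a,1-b\}$ in place of $a$. Removing all constraints gives the ergodic theorem for inductive means.

**Corollary 3.11.** *Let $\{u_n\}$ be a stationary ergodic sequence in a separable complete CAT(0) space, with $\mathbb E\,d(u_1,o)<\infty$. Define*
$$b_1=u_1,\qquad b_n=\Big(1-\frac1n\Big)b_{n-1}\oplus\frac1nu_n.$$
*Then $\{b_n\}$ converges almost surely to the barycenter of the law of $u_1$.*

*Proof.* Take $S=D^s=X$, $u(s)=s$, $\xi_n=u_n$, $N=1$, $h_1^s=0$, $T_1^s$ the identity, and $t_n=1/n$. Then $\Gamma=X$ and $x_{n+1}=b_n$. Apply Theorem 3.8(b). □

## 4 Numerical example

We compare three ways of sampling the scalar recursion (3.14). All statements in this section are derived exactly, without simulation.

**Case 1: a fair coin.** Let the samples be independent, with $\mu(S_0)=1/2$. Then
$$\mathbb Ex_{n+1}=\tfrac{15}{16}\big((1-t_n)\mathbb Ex_n+t_n\big).$$
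Hence $\mathbb Ex_n/t_n\to15$ whenever $t_n\to0$ and $t_{n+1}/t_n\to1$.

**Case 2: a Markov chain.** On $S=\{0,1,2,\dots\}$, move from $j$ to $j+1$ with probability $\big(\frac{j+1}{j+2}\big)^2$, and otherwise move to $0$. Take $S_0=\{0\}$. Then $\mathbb P(\tau>j)=(j+1)^{-2}$, so $\mu(S_0)=6/\pi^2\approx0.608$. The moment $\mathbb E\tau^{1/\nu}$ is finite exactly when $\nu>1/2$.

**Case 3: an irrational rotation.** Let $\theta$ be an irrational rotation of the circle, and let $\xi_1$ be uniform.

For every row of the following table, $x_n\to0$ in mean square in all three cases. The table records the almost sure behaviour.

| $t_n$ | Case 1 | Case 2 | Case 3 |
|---|---|---|---|
| $1/n$ | converges | converges | converges for every $S_0$ |
| $n^{-2/3}$ | converges | converges | diverges for some $S_0$ |
| $n^{-1/2}$ | converges | diverges | diverges for some $S_0$ |
| $1/\log(n+2)$ | diverges | diverges | diverges for some $S_0$ |

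The entries follow from Theorem 3.8 and the proof of Theorem 3.9. For the last entry of Case 2, use the gaps found for $t_n=n^{-1/2}$, since $1/\log(n+2)\ge n^{-1/2}$ for large $n$.

The constraint is sampled more often in Case 2 than in Case 1, yet $t_n=n^{-1/2}$ succeeds in Case 1 and fails in Case 2. The frequency of sampling alone therefore does not determine which anchoring coefficients give almost sure convergence.

## References

[1] Aremu K. O., Izuchukwu C., Ugwunnadi G. C., Mewomo O. T., On the proximal point algorithm and demimetric mappings in CAT(0) spaces, Demonstr. Math., 2018, 51, DOI 10.1515/dema-2018-0022

[2] Takahashi W., The split common fixed point problem and the shrinking projection method in Banach spaces, J. Convex Anal., 2017, 24(3), 1015–1028

[3] Berg I. D., Nikolaev I. G., Quasilinearization and curvature of Aleksandrov spaces, Geom. Dedicata, 2008, 133, 195–218

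[4] Bačák M., The proximal point algorithm in metric spaces, Israel J. Math., 2013, 194(2), 689–701

[5] Halpern B., Fixed points of nonexpanding maps, Bull. Amer. Math. Soc., 1967, 73, 957–961

[6] Ogwo G. N., Izuchukwu C., Aremu K. O., Mewomo O. T., On θ-generalized demimetric mappings and monotone operators in Hadamard spaces, Demonstr. Math., 2020, 53, DOI 10.1515/dema-2020-0006

[7] Ugwunnadi G. C., Collins O. C., Magagula V. M., Khan A. R., Monotone inclusion problem and fixed point problem of a generalized demimetric mapping in CAT(0) spaces, Rend. Circ. Mat. Palermo, 2021, 70(1), 365–387

[8] Aremu K. O., Aphane M., Ibrahim A. H., Oyewole O. K., A modified Halpern-proximal point method for approximating solutions of mixed equilibrium and fixed point problems in Hadamard spaces, Arab. J. Math., 2022, 11(3), 427–441

[9] Komiya H., Takahashi W., Strong convergence theorems for an infinite family of demimetric mappings in a Hilbert space, J. Convex Anal., 2017, 24(4), 1357–1373

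[10] Khatibzadeh H., Mohebbi V., On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications, arXiv:1611.02979

[11] Butnariu D., Flåm S. D., Strong convergence of expected-projection methods in Hilbert spaces, Numer. Funct. Anal. Optim., 1995, 16, 601–636

[12] Hermer N., Luke D. R., Sturm A., Random function iterations for consistent stochastic feasibility, Numer. Funct. Anal. Optim., 2019, 40, 386–420

[13] Combettes P. L., Madariaga J. I., A geometric framework for stochastic iterations, preprint, 2025

[14] Wang M., Bertsekas D. P., Incremental constraint projection methods for variational inequalities, Math. Program., 2015, 150, 321–363

[15] Pischke N., Weak convergence of the stochastic proximal point method in metric spaces, arXiv:2605.20805

[16] Sturm K.-T., Probability measures on metric spaces of nonpositive curvature, Contemp. Math., 2003, 338, 357–390

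[17] Antezana J., Ghiglioni E., Stojanoff D., Ergodic theorem in CAT(0) spaces in terms of inductive means, Ergodic Theory Dynam. Systems, 2023, 43

[18] Austin T., A CAT(0)-valued pointwise ergodic theorem, J. Topol. Anal., 2011, 3, 145–152

[19] Navas A., An $L^1$ ergodic theorem with values in a non-positively curved space via a canonical barycenter map, Ergodic Theory Dynam. Systems, 2013, 33, 609–623

[20] Kushner H. J., Clark D. S., Stochastic Approximation Methods for Constrained and Unconstrained Systems, Springer, New York, 1978

[21] Benaïm M., Dynamics of stochastic approximation algorithms, In: Séminaire de Probabilités XXXIII, Lecture Notes in Math. 1709, Springer, 1999, 1–68

[22] Erdős P., Rényi A., On a new law of large numbers, J. Analyse Math., 1970, 23, 103–111

[23] Chow Y. S., Delayed sums and Borel summability of independent, identically distributed random variables, Bull. Inst. Math. Acad. Sinica, 1973, 1, 207–220

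[24] Bellow A., Jones R., Rosenblatt J., Convergence for moving averages, Ergodic Theory Dynam. Systems, 1990, 10, 43–62

[25] Bačák M., Convex Analysis and Optimization in Hadamard Spaces, De Gruyter, Berlin, 2014

[26] Dhompongsa S., Kirk W. A., Panyanak B., Nonexpansive set-valued mappings in metric and Banach spaces, J. Nonlinear Convex Anal., 2007, 8(1), 35–45

[27] Petersen K., Ergodic Theory, Cambridge University Press, Cambridge, 1983
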